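# Power expansions without polyhedrality for nondegenerate stochastic control problems with a compact convex control set

Claude

*Autonomous unpublished manuscript*

**Abstract** : The solution of a strongly regular generalized equation has a pseudopower expansion, whose coefficients depend on the perturbation parameter $\varepsilon$. We show that noise can replace polyhedrality as a source of true power expansions. We consider finite horizon stochastic control problems whose control set is an arbitrary compact convex set. The unperturbed problem has nondegenerate additive noise, has linear dynamics and separated costs at infinity, and satisfies a strong Legendre condition and a rank condition. The drift, the diffusion and the costs undergo smooth perturbations, subject to growth bounds. Then the optimal cost has a Taylor expansion at every order, for each initial density in the Schwartz class and for each initial state where the constraint is inactive. For analytic data and rapidly decreasing perturbations, the series converge for Gaussian densities and at those states. If moreover the rank condition holds everywhere, the perturbed optimal feedback is the unperturbed one composed with a bi-Lipschitz change of state variable that is analytic in $\varepsilon$. The Legendre and rank conditions hold for constrained linear-quadratic problems with positive definite costs and injective control matrix.

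**Résumé** : On étudie des problèmes de commande stochastique dont l'ensemble des commandes est un convexe compact quelconque. Le problème non perturbé a un bruit additif non dégénéré, une dynamique linéaire et des coûts séparés à l'infini, et vérifie une condition de Legendre forte et une condition de rang. Pour des perturbations régulières à croissance contrôlée, le coût optimal admet un développement de Taylor à tout ordre si la densité initiale est dans la classe de Schwartz, ou si la contrainte est inactive à l'état initial. Pour des données analytiques et des perturbations à décroissance rapide, ces séries convergent, la densité étant alors supposée gaussienne.

**Key Words** : generalized equations, strong regularity, stochastic control, control constraints, Bellman equation, sensitivity analysis, power series.

## 1 Introduction

This paper asks when the pseudopower expansions of Bensoussan [2] and of Bonnans and Sulem [5] can be replaced by ordinary power expansions. Both the difficulty and our remedy appear in the problem

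$$\min_u\ f(u,\varepsilon)-\delta\cdot u\ ;\quad u\in K,$$

where $K\subset\mathbb R^m$ is closed and convex, and $f$ is smooth and strongly convex in $u$. Let $u(\delta,\varepsilon)$ be the solution. For fixed $\delta$, the results of [5] give

$$u(\delta,\varepsilon)=u^0+\varepsilon u^1(\varepsilon)+\varepsilon^2u^2(\varepsilon)+\cdots,$$

where each coefficient solves a constrained problem depending on $\varepsilon$. For polyhedral $K$ the coefficients are constant when $\varepsilon>0$ is small. For general $K$ this fails already at order one, since the projection onto a plane convex set need not be directionally differentiable (Shapiro [15]).

Let us instead keep $u$ fixed and move $\delta$. The optimality condition shows that

$$u(\Phi_\varepsilon(\delta),\varepsilon)=u(\delta,0),\qquad \Phi_\varepsilon(\delta):=\delta+\nabla f(u(\delta,0),\varepsilon)-\nabla f(u(\delta,0),0).\tag{1.1}$$

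The map $\Phi_\varepsilon$ is only locally Lipschitz in $\delta$, but it is smooth in $\varepsilon$, whatever $K$ may be.

Pseudopower expansions come from optimal control. There the role of $\delta$ is played by the gradient of the value function, which is unknown and depends on the control at all later times. Fractional powers of $\varepsilon$ then occur even when $K$ is an interval (Example 4.1). We prove that, in the presence of Brownian noise and under a rank condition, the identity (1.1) survives this coupling.

First and second order expansions for nonpolyhedral sets usually require geometric hypotheses on $K$ (see Bonnans and Shapiro [4]). For first order sensitivity in stochastic control see Backhoff and Silva [1], and for differentiability of the solution map of Bellman equations see Chassagneux, Crépey, Loeper and Ruelland [7]. Fleming [10] expands in the noise intensity, in regions where the limit value function is smooth. We know of no earlier power expansion at every order for a stochastic control problem with a general convex control set.

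The paper has two parts. The first concerns generalized equations with an arbitrary multivalued operator. Section 2 draws from (1.1) an expansion of the law of the solution when the right hand side is random. This elementary section serves as a model. Section 3 treats a generalized equation coupled with a parabolic system, and produces a solution of the perturbed system by a Lipschitz change of variable that is smooth or analytic in the parameter.

The second part, section 4, contains the main results. Under the growth, Legendre and rank conditions (H1)–(H3), Theorem 4.1 gives Taylor expansions of the optimal cost at every order, for smooth initial laws and at states where the constraint is inactive. The perturbation may make the diffusion depend on the control, so that the Bellman equation becomes fully nonlinear. For analytic data and rapidly decreasing perturbations, Theorem 4.2 gives convergence and, when the rank condition holds everywhere, the analogue of (1.1) for the optimal feedback. The coefficients solve linear problems without constraints. Theorem 4.3 verifies the hypotheses for linear dynamics with convex costs. Unbounded control sets and degenerate noise are not treated.

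Several ideas are borrowed. The optimality system is used as a change of variable in statistics by Zhou [17] and by Tian Harris et al. [16], and smoothing in a linear parameter by a random tilt is used by Berthet et al. [3]. Expanding the coordinates along with the unknown goes back to Lighthill [12]. Rough conjugacies that depend smoothly on a parameter are familiar in hyperbolic dynamics (de la Llave, Marco and Moriyón [9]). Analytic trajectories of rough flows are known in fluid mechanics (Nadirashvili [13], Constantin, Vicol and Wu [8]). Lemma 3.1 is a Schauder type relative of Calderón's theorem on the Cauchy integral along Lipschitz curves [6].

## 2 Power expansion of the law of a strongly regular solution

Let $F:\mathbb R^m\times\mathbb R\to\mathbb R^m$ be $C^\infty$, and let $N$ be a multivalued operator on $\mathbb R^m$ with closed graph. We consider

$$F(z,\varepsilon)+N(z)\ni\delta.\tag{2.1}$$

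**Definition 2.1** (Robinson [14]) *A solution $z^0$ of (2.1) for $(\delta,\varepsilon)=(0,0)$ is strongly regular if the inverse of $z\mapsto F(z^0,0)+F_z(z^0,0)(z-z^0)+N(z)$ is single valued and Lipschitz near $(0,z^0)$.*

By Robinson's theorem ([14], Theorem 2.1, and [5] for general $N$), equation (2.1) then has a locally unique solution $z(\delta,\varepsilon)$, for small $\varepsilon$ and for $\delta$ in an open ball $\mathcal D$ centered at $0$. This solution is Lipschitz. We let $\delta$ be random with density $\rho$, and denote by $\mu_\varepsilon$ the law of $z(\delta,\varepsilon)$.

**Theorem 2.1** (i) *If $z^0$ is strongly regular and $\rho\in C_c^\infty(\mathcal D)$, then $\varepsilon\mapsto\mu_\varepsilon$ is $C^\infty$ near $0$ for the total variation norm.*

(ii) *Assume that $(F(\cdot,0)+N)^{-1}$ is single valued and Lipschitz on $\mathbb R^m$, that $F(\cdot,\varepsilon)=F(\cdot,0)+\varepsilon F_1$ with $F_1$ Lipschitz, and that $\rho$ is Gaussian. Then $\varepsilon\mapsto\mu_\varepsilon$ is analytic near $0$ for the same norm.*

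**Proof** Set $Z:=z(\cdot,0)$ and $\varphi_\varepsilon:=F(Z,\varepsilon)-F(Z,0)$. The point $Z(\delta)$ solves (2.1) with parameter $\varepsilon$ and right hand side $\delta+\varphi_\varepsilon(\delta)$. For small $\varepsilon$, the map $\mathrm{id}+\varphi_\varepsilon$ is bi-Lipschitz and its range contains the support of $\rho$. By uniqueness and change of variable, $\mu_\varepsilon$ is the image under the fixed map $Z$ of the density

$$\rho(\delta+\varphi_\varepsilon(\delta))\,\det(I+D\varphi_\varepsilon(\delta)).$$

Here $D\varphi_\varepsilon=(F_z(Z,\varepsilon)-F_z(Z,0))DZ$, with $DZ$ bounded. This density is therefore a $C^\infty$ function of $\varepsilon$ with values in $L^1$, which proves (i).

In case (ii) we have $|\varphi_\varepsilon(\delta)|\le C|\varepsilon|(1+|\delta|)$. For small complex $\varepsilon$, the density is holomorphic in $\varepsilon$ and bounded by $Ce^{-c|\delta|^2}$. The conclusion follows. $\square$

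## 3 Generalized equations coupled with a diffusion

### 3.1 Heat potentials in Lipschitz coordinates

Let $Q:=[0,T]\times\mathbb R^n$, with the distance $d((t,x),(s,y)):=|x-y|+|t-s|^{1/2}$. We write $D$ for the derivative in $x$, $\langle x\rangle:=(1+|x|^2)^{1/2}$, and $a:q:=\sum a_{ij}q_{ij}$. We use three Banach spaces of functions on $Q$, with their natural norms and with values in any finite dimensional space:

- $\mathcal X$ is the space of bounded functions that are Lipschitz for $d$.
- $\mathcal Y$ is the space of bounded continuous functions that are $\frac12$-Hölder in $x$, uniformly in $t$.
- $\mathcal Z$ is the space of continuous functions bounded by a multiple of $\langle x\rangle$.

The spaces $\mathcal X\subset\mathcal Y$ are algebras.

Let $a(t)$ be a continuous, symmetric, positive definite matrix. For $t<s$, let $G(t,s,\cdot)$ be the centered Gaussian density with covariance $\int_t^sa$, extended holomorphically to $\mathbb C^n$. The potential

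$$\mathcal Gw(t,x):=\int_t^T\!\!\int G(t,s,x-y)\,w(s,y)\,dy\,ds$$

solves $-\partial_tp-\frac12a:D^2p=w$, $p(T)=0$. It is classical that $\mathcal G:L^\infty(Q)\to\mathcal X$ and $D\mathcal G:L^\infty(Q)\to\mathcal Y$ are bounded, and that

$$|\mathcal Gw(t,x)|+|D\mathcal Gw(t,x)|\le C\int_t^T(s-t)^{-1/2}\|w(s)\|_\infty\,ds.\tag{3.1}$$

Given $\varphi\in\mathcal X$ with values in $\mathbb C^n$, set $\Phi(t,x):=x+\varphi(t,x)$. For a multi-index $\beta$ with $|\beta|\le2$, define

$$\mathcal G^\beta_\varphi w(t,x):=\int_t^T\Big(\int(\partial^\beta G)\big(t,s,\Phi(t,x)-\Phi(s,y)\big)\,w(s,y)\det D\Phi(s,y)\,dy\Big)ds.$$

Compositions with $\Phi$ and $\Phi^{-1}$ are always taken at fixed $t$. If $\varphi$ is real and small, $\Phi(t,\cdot)$ is a bi-Lipschitz bijection of $\mathbb R^n$, and

$$\mathcal G^\beta_\varphi w=\big(\partial^\beta\mathcal G[w\circ\Phi^{-1}]\big)\circ\Phi.\tag{3.2}$$

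Neither of the two compositions in (3.2) is smooth in $\varphi$. The next lemma says that their combination is.

**Lemma 3.1** *There exists $r_0>0$ such that $\varphi\mapsto\mathcal G_\varphi^\beta$ is holomorphic on the complex ball $\|\varphi\|_{\mathcal X}<r_0$, with values in $L(\mathcal Y,\mathcal X)$ if $|\beta|\le1$, and in $L(\mathcal Y,\mathcal Y)$ if $|\beta|=2$. For $\beta=0$ it is also holomorphic with values in $L(\mathcal Z,\mathcal Z)$.*

**Proof** Write $\tau:=s-t$. The covariance of $G$ is comparable to $\tau I$. We can therefore choose $r_0\in(0,\frac12)$ such that, for every $A$ and $\beta$, and for $\eta\in\mathbb R^n$, $\zeta\in\mathbb C^n$,

$$|\zeta|\le r_0|\eta|+A\sqrt\tau\ \Longrightarrow\ |\partial^\beta G(t,s,\eta+\zeta)|\le C\tau^{-(n+|\beta|)/2}e^{-c|\eta|^2/\tau}.\tag{3.3}$$

Let $\|\varphi\|_{\mathcal X}<r_0$ and $\|w\|_{\mathcal Y}\le1$. For $\xi\in\mathbb C^n$ and any $\beta$, set

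$$I_\beta(t,s,\xi):=\int(\partial^\beta G)(t,s,\xi-\Phi(s,y))\,w(s,y)\det D\Phi(s,y)\,dy.$$

We first check that $I_0=1$ when $w=1$. Replace $\varphi$ by $\operatorname{Re}\varphi+\lambda\operatorname{Im}\varphi$. As $\varphi$ is bounded, $I_0$ becomes an entire function of $(\xi,\lambda)$. By change of variable it equals $1$ for real $\xi$ and small real $\lambda$, hence everywhere. Differentiating in $\xi$, we see that for $\beta\ne0$ any constant may be subtracted from $w(s,\cdot)$ in $I_\beta$.

Suppose that $|\xi-\Phi(s,x)|\le A\sqrt\tau$ for some $x\in\mathbb R^n$. Then (3.3) applies with $\eta=x-y$. Subtracting $w(s,x)$ when $\beta\neq0$, we get

$$|I_0|\le C,\qquad|I_\beta|\le C\tau^{1/4-|\beta|/2}\quad(\beta\ne0).\tag{3.4}$$

This covers $\xi=\Phi(t,x)$, so that $\mathcal G^\beta_\varphi w$ is bounded for $|\beta|\le2$.

Now take two points $(t,x)$, $(t',x')$ at distance $d\le1$, with $t\le t'$. By (3.4), the times $s\le t+2d^2$ contribute to either value of $\mathcal G_\varphi^\beta w$ at most $Cd^2$ if $\beta=0$, and at most $Cd^{5/2-|\beta|}$ otherwise.

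For $s>t+2d^2$, join $(t,\Phi(t,x))$ to $(t',\Phi(t',x'))$ by a segment. Along it, the time to $s$ lies in $[\tau/2,\tau]$ and the space variable stays within $C\sqrt\tau$ of $\Phi(s,x)$. Since $\partial_tG=-\frac12a(t):D^2G$, estimate (3.4) bounds the variation of $I_\beta$ along the segment by

$$Cd\,\tau^{-1/4-|\beta|/2}+Cd^2\tau^{-3/4-|\beta|/2}\le Cd\,\tau^{-1/4-|\beta|/2}.$$

The integral over $2d^2<\tau<T$ is $O(d)$ if $|\beta|\le1$, and $O(d^{1/2})$ if $|\beta|=2$. The operators are thus bounded between the stated spaces, uniformly in $\varphi$. The bound on $\mathcal Z$ follows directly from (3.3).

Finally, for fixed $w$ and $(t,x)$, the value $\mathcal G^\beta_\varphi w(t,x)$ is holomorphic in $\varphi$, by dominated convergence. Our norms are suprema of linear combinations of point values. Cauchy's inequalities and the uniform bounds therefore give holomorphy in operator norm. $\square$

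### 3.2 The conjugacy theorem

Let $N$ be any multivalued operator on $\mathbb R^m$, and let $\theta$ be a parameter in a Banach space $\Theta$. We consider the system

$$\begin{cases}p=\mathcal G\big[h(t,x,u,p,Dp,D^2p,\theta)\big],\\ F(t,x,u,p,Dp,\theta)+N(u)\ni0\quad\text{on }Q,\end{cases}\tag{3.5}$$

whose unknowns $u$ and $p$ are vector valued functions on $Q$.

Let $(u^0,p^0)$ be a solution for $\theta=\theta^0$. Denote by $w^0$ and $F^0$ the values of $h$ and $F$ along it. We assume that $w^0\in\mathcal Y$ is Lipschitz in $x$, uniformly in $t$. By Lemma 3.1 with $\varphi=0$, we have $p^0,Dp^0\in\mathcal X$ and $D^2p^0\in\mathcal Y$.

Where the constraint is inactive, we may vary $u$ rather than $x$. To allow this, fix $\chi\in\mathcal X$ with $0\le\chi\le1$ and, for some $r>0$,

$$\chi(t,x)>0\ \Longrightarrow\ F^0(t,x)=0,\ \text{ and }\ 0\in N(u)\text{ whenever }|u-u^0(t,x)|<r.\tag{3.6}$$

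The choice $\chi=0$ always satisfies (3.6). Our hypotheses are the following.

**(A1)** For $\theta=\theta^0$, $h$ does not depend on $D^2p$ and $F$ does not depend on $Dp$.

**(A2)** The substitution operators

$$\hat h:=h(t,x+\varphi,u^0+\chi\psi,p,p',p'',\theta)\in\mathcal Y,\qquad\hat F:=F(t,x+\varphi,u^0+\chi\psi,p,p',\theta)-F^0\in\mathcal X$$

are of class $C^k$, $k\ge1$ (resp. analytic), as functions of $(\varphi,\psi,p,p',p'',\theta)\in\mathcal X^4\times\mathcal Y\times\Theta$, near $(0,0,p^0,Dp^0,D^2p^0,\theta^0)$.

The derivatives of these operators in the function variables are multiplications by the pointwise partial derivatives. Applying them to constants shows that $F_x$, $\chi F_u$, $F_p$, evaluated along $(u^0,p^0)$, belong to $\mathcal X$. The corresponding derivatives of $h$ belong to $\mathcal Y$.

**(A3)** With $M:=F_x+F_pDp^0$, the matrix $S:=(1-\chi)MM^\top+\chi F_u$ has an inverse that is bounded on $Q$.

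**Theorem 3.1** *Assume (A1)–(A3). There exist maps $\theta\mapsto(\varphi,\psi,w)\in\mathcal X\times\mathcal X\times\mathcal Y$, of class $C^k$ (resp. analytic) near $\theta^0$ and equal to $(0,0,w^0)$ at $\theta^0$, such that*

$$u:=(u^0+\chi\psi)\circ\Phi^{-1},\qquad p:=\mathcal G[w\circ\Phi^{-1}]$$

*solve (3.5). Moreover $\varphi=0$ where $\chi=1$, and $p\circ\Phi$, $Dp\circ\Phi$ are $C^k$ (resp. analytic) functions of $\theta$ with values in $\mathcal X$.*

**Proof** We take $(\psi,w)\in\mathcal X\times\mathcal Y$ as unknown, and set

$$\varphi:=(1-\chi)M^\top\psi,\qquad(p,p',p''):=(\mathcal G^\beta_\varphi w)_{|\beta|\le2},\qquad E(\psi,w,\theta):=(\hat F,\ w-\hat h).$$

By Lemma 3.1 and (A2), $E$ is $C^k$ (resp. analytic) with values in $\mathcal X\times\mathcal Y$. It vanishes at $(0,w^0,\theta^0)$. We show that its derivative $E'$ in $(\psi,w)$ at this point is invertible.

Consider a direction $(\psi,\omega)$, with associated $\varphi$. For $|\beta|\le1$, differentiating the kernel and the Jacobian gives the variation

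$$(D\partial^\beta p^0)\varphi-\partial^\beta\mathcal G\Big[\sum_j\partial_j(w^0\varphi_j)\Big]+\partial^\beta\mathcal G[w^0\operatorname{div}\varphi+\omega]$$

of $\mathcal G^\beta_\varphi w$. The second term comes from an integration by parts in $y$, which is allowed because $w^0$ and $\varphi$ are Lipschitz in space. With

$$e:=\omega-(Dw^0)\varphi\in L^\infty(Q),$$

the variations of $p$ and $p'$ are thus $(Dp^0)\varphi+\mathcal Ge$ and $(D^2p^0)\varphi+D\mathcal Ge$. By (A1),

$$E'(\psi,\omega)=\big(S\psi+F_p\,\mathcal Ge,\ \ \omega-L\psi-h_p\,\mathcal Ge-h_{p'}D\mathcal Ge\big),\tag{3.7}$$

where $L$ is a matrix with entries in $\mathcal Y$.

Write $E'=\Lambda+\mathcal T\mathcal R$, where $\Lambda(\psi,\omega):=(S\psi,\omega-L\psi)$ and $\mathcal R(\psi,\omega):=e$. The operator $\mathcal T:L^\infty(Q)\to\mathcal X\times\mathcal Y$ collects the remaining terms, and is bounded. By (A3) we have $S^{-1}\in\mathcal X$, so $\Lambda$ is invertible.

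Both $\mathcal R$ and $\Lambda^{-1}$ act by pointwise multiplication. Hence $|\mathcal R\Lambda^{-1}\mathcal Te|\le C(|\mathcal Ge|+|D\mathcal Ge|)$. By (3.1), $\mathcal R\Lambda^{-1}\mathcal T$ is a contraction of $L^\infty(Q)$ for the norm with weight $\exp(\lambda t)$, if $\lambda$ is large. So $I+\mathcal R\Lambda^{-1}\mathcal T$ is invertible. Then $I+\Lambda^{-1}\mathcal T\mathcal R$ is invertible as well, and so is $E'$.

The implicit function theorem now gives a solution $(\psi,w)(\theta)$ of $E=0$ with the stated regularity. By (3.2), the equation $w=\hat h$ is the first line of (3.5). The equation $\hat F=0$ says that the value of $F$ along $(u,p)$ at $(t,\Phi(t,x))$ is $F^0(t,x)$. If $\chi(t,x)=0$, the value of $u$ there is $u^0(t,x)$, and the inclusion in (3.5) is the one satisfied by $(u^0,p^0)$. If $\chi(t,x)>0$, the inclusion follows from (3.6), as $\psi$ is small. $\square$

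**Remark 3.1** *Let $\theta$ depend smoothly on $\varepsilon$. The coefficient of order $j$ of $(\psi,w)$ solves $E'(\psi_j,w_j)=r_j$, where $r_j$ is determined by the coefficients of lower order. By (3.7), this amounts to a linear parabolic system for $\mathcal Ge$, with the same operator for every $j$. The operator $N$ enters only through $(u^0,p^0)$.*

## 4 Application to stochastic control

### 4.1 Setting and main results

Let $K\subset\mathbb R^m$ be a nonempty compact convex set, and $W$ an $n$-dimensional Brownian motion. Controls are progressively measurable processes with values in $K$. The state equation is

$$dX_s=\big(A(s)X_s+B(s)u_s+\tilde b(s,X_s,u_s,\varepsilon)\big)ds+\big(\sigma(s)+\tilde\sigma(s,X_s,u_s,\varepsilon)\big)dW_s,\qquad X_t=x,$$

and the value function is

$$V(t,x,\varepsilon):=\inf_u\ \mathbb E\Big[\int_t^T\big(c(s,u_s)+f(s,X_s)+\tilde\ell(s,X_s,u_s,\varepsilon)\big)ds+g(X_T)+\tilde g(X_T,\varepsilon)\Big].$$

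We call a function *rapidly decreasing* if it and all its derivatives are $O(\langle x\rangle^{-j})$ for every $j$. All bounds are meant uniformly for $t\in[0,T]$, bounded $u$ and small $\varepsilon$.

**(H1)** The data are $C^\infty$, and all their derivatives have polynomial growth in $x$. The matrix $\sigma(t)$ is invertible. The $x$-derivatives of $f$ and $g$ of order at least two are bounded, and $|\tilde b|+|\tilde\sigma|\le C\langle x\rangle$. For $\varepsilon=0$, $\tilde\sigma$ vanishes and $\tilde b,\tilde\ell,\tilde g$ are rapidly decreasing functions of $(t,x,u)$.

The functions $\tilde b,\tilde\ell,\tilde g$ need not be small at $\varepsilon=0$, so the unperturbed problem may be nonlinear and nonconvex. Its value function $V^0$ is a classical solution of the Bellman equation (see [11] and Lemma 4.1). The part of the Hamiltonian that depends on the control is

$$\Psi(t,x,u):=c(t,u)+\tilde\ell(t,x,u,0)+DV^0(t,x)\cdot\big(B(t)u+\tilde b(t,x,u,0)\big).$$

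We impose the strong Legendre condition, which makes the minimization of $\Psi$ over $K$ strongly regular.

**(H2)** There exists $\alpha>0$ such that $\Psi_{uu}\ge\alpha I$ on $Q\times K$.

The minimizer $u^0(t,x)$ of $\Psi(t,x,\cdot)$ over $K$ is the unperturbed optimal feedback. Set

$$\mathcal O:=\{(t,x)\in Q\ ;\ u^0(t,x)\in\operatorname{int}K\},\qquad M(t,x):=\Psi_{ux}(t,x,u^0(t,x)).$$

The rank condition says that moving the state can tilt the Hamiltonian in every direction.

**(H3)** There exists $\alpha>0$ such that $MM^\top\ge\alpha I$ outside a compact, possibly empty, subset $\mathcal C$ of $\mathcal O$.

**Theorem 4.1** *Assume (H1)–(H3). Let $J(\varepsilon)$ be either*

(a) $\int V(0,x,\varepsilon)\rho(x)\,dx$, *with $\rho$ in the Schwartz class, or*

(b) $V(t,x,\varepsilon)$, *with $(t,x)\in\mathcal O$.*

*Then there exist numbers $J_0,J_1,\dots$, independent of $\varepsilon$, such that for every $k$ and for $\varepsilon$ of either sign,*

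$$J(\varepsilon)=J_0+\varepsilon J_1+\dots+\varepsilon^kJ_k+O(|\varepsilon|^{k+1}).$$

In case (b) the constraint is inactive only at the starting point. Nothing is assumed about the way the optimal control meets $\partial K$ afterwards.

For convergence we need one more hypothesis.

**(H4)** For some $r>0$, the data extend smoothly to the complex set $|\operatorname{Im}x|<r$, $\operatorname{dist}(u,K)<r$, $|\varepsilon|<r$, and are holomorphic there in $(x,u,\varepsilon)$. On this set, $f$ and $g$ satisfy the bounds of (H1), and $\tilde b,\tilde\sigma,\tilde\ell,\tilde g$ are rapidly decreasing.

**Theorem 4.2** *Assume (H1)–(H4). For small $\varepsilon$ there is an optimal feedback $u^\varepsilon$, Lipschitz in $x$, and the following holds.*

(i) *The function $J$ is analytic near $0$ in case (b), and in case (a) if $\rho$ is Gaussian. So is $\varepsilon\mapsto u^\varepsilon(t,x)$ for $(t,x)\in\mathcal O$.*

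(ii) *If $\mathcal C=\emptyset$, there exist a constant $C$ and functions $\varphi_j:Q\to\mathbb R^n$, bounded by $C^j$ and $C^j$-Lipschitz in $x$, such that*

$$u^\varepsilon\Big(t,\ x+\sum_{j\ge1}\varepsilon^j\varphi_j(t,x)\Big)=u^0(t,x)\qquad\text{on }Q.$$

(iii) *If $\mathcal C=\emptyset$, set $\Phi^k:=x+\sum_{j\le k}\varepsilon^j\varphi_j$. The feedback $u^0\circ(\Phi^k)^{-1}$ is admissible, and its cost exceeds $V(t,x,\varepsilon)$ by at most $(C|\varepsilon|)^{2k+2}$, with $C$ independent of $k,t,x$.*

The proofs occupy the next two subsections. We first reduce to a problem whose value function has a bounded gradient. We then apply Theorem 3.1 in a Banach space of decaying data. General perturbations are handled by truncation.

### 4.2 Normal form and regularity of the unperturbed solution

A linear change of state variable by the fundamental matrix of $A$ reduces us to $A=0$. It preserves the hypotheses and the conclusions. Set

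$$a:=\sigma\sigma^\top,\qquad\tilde a:=(\sigma+\tilde\sigma)(\sigma+\tilde\sigma)^\top-a,\qquad U:=G(t,T,\cdot)*g+\mathcal Gf,\qquad\gamma:=B^\top DU.$$

Then $|\gamma|+|\gamma_t|\le C\langle x\rangle$, and all $x$-derivatives of $\gamma$ and $\gamma_t$ of positive order are bounded.

By Itô's formula, $V-U-\tilde g$ is the value of the problem with the same dynamics, zero terminal cost, and running cost $c+\gamma\cdot u+\tilde\ell'$, where

$$\tilde\ell':=\tilde\ell+Bu\cdot D\tilde g+\tfrac12a:D^2\tilde g+\tilde b\cdot D(U+\tilde g)+\tfrac12\tilde a:D^2(U+\tilde g).$$

The function $\tilde\ell'$ has the properties required of $\tilde\ell$ in (H1) and (H4). The term $U+\tilde g$ is smooth in $\varepsilon$, and analytic under (H4). It therefore suffices to treat this normal form. We drop the prime, keep the letter $V$ for its value, and set $\theta:=(\tilde b,\tilde\sigma,\tilde\ell)$. Define

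$$\mathcal H(t,x,u,p,q,\theta):=c+\gamma\cdot u+\tilde\ell+p\cdot(Bu+\tilde b)+\tfrac12\tilde a:q,\qquad H:=\min_{u\in K}\mathcal H.$$

The Bellman equation reads

$$-V_t-\tfrac12a:D^2V=H(t,x,DV,D^2V,\theta),\qquad V(T)=0.\tag{4.1}$$

Let $\theta^0$ be the value of $\theta$ at $\varepsilon=0$. There $H$ does not depend on $q$, and we denote it by $H^0(t,x,p)$. The reduction does not change the derivative of the Hamiltonian in $u$. Thus $\Psi_u=\mathcal H_u(t,x,u,DV^0,0,\theta^0)$.

**Lemma 4.1** *Assume (H1). For $\theta=\theta^0$, equation (4.1) has a classical solution $V^0$ with $p^0:=DV^0\in\mathcal X$. Under (H2),*

$$|u^0(t,x)-u^0(s,y)|\le C|x-y|+C\langle x\rangle|t-s|^{1/2},\tag{4.2}$$

*and $p^0=\mathcal Gw^0$, where $w^0:=D[H^0(\cdot,p^0)]$ belongs to $\mathcal Y$ and is Lipschitz in $x$, uniformly in $t$.*

**Proof** The function $H^0$ is uniformly Lipschitz in $p$, and Lipschitz in $x$ with constant $C(1+|p|)$. In particular $D\mathcal G[H^0(\cdot,0)]$ is bounded. By (3.1), the map $p\mapsto D\mathcal G[H^0(\cdot,p)]$ is a contraction on bounded continuous functions, for a norm with exponential weight in time. Let $p^0$ be its fixed point.

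Apply (3.1) and the singular Gronwall lemma to $p^0(t,x+y)-p^0(t,x)$. This shows that $p^0$ is Lipschitz in $x$, uniformly in $t$. Hence $w^0\in L^\infty$, $p^0=\mathcal Gw^0\in\mathcal X$ and $Dp^0\in\mathcal Y$. The function $V^0:=\mathcal G[H^0(\cdot,p^0)]$ is then a classical solution.

Under (H2), the variation of $u^0$ between two points is at most $1/\alpha$ times the largest variation of $\Psi_u(\cdot,u)$, $u\in K$. This gives (4.2). By Danskin's formula, $w^0=\mathcal H_x+(Dp^0)^\top(Bu+\tilde b)$, evaluated at $u=u^0$. So $w^0\in\mathcal Y$. Lemma 3.1 with $\varphi=0$ gives $Dp^0\in\mathcal X$, and the same formula then shows that $w^0$ is Lipschitz in $x$. $\square$

### 4.3 Proof of the expansions

Fix a small $r>0$. For $k\ge1$, let $\Theta_k$ be the Banach space of triples $\theta=(\tilde b,\tilde\sigma,\tilde\ell)$ of class $C^{k+3}$ on $Q\times\{\operatorname{dist}(u,K)<r\}$, with finite norm

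$$\max_{|\beta|\le k+3}\ \sup\ \langle x\rangle|\partial^\beta\theta|.$$

Let $\Theta_\omega$ be the space of real triples that extend holomorphically in $(x,u)$ to $|\operatorname{Im}x|<r$, $\operatorname{dist}(u,K)<r$, with the norm of $\Theta_1$ taken over this complex set.

**Lemma 4.2** *Let $\kappa(t,x,\xi)$ be defined for $(t,x)\in Q$ and $|\xi|<r$. Assume that its $\xi$-derivatives of order at most $k+1$ are bounded, and Lipschitz for $d$ and in $\xi$. Then $y\mapsto\kappa(\cdot,y)$ is $C^k$ from a neighborhood of $0$ in $\mathcal X$ to $\mathcal X$. It is analytic if $\kappa$ is holomorphic in $\xi$ and $\kappa(\cdot,\xi)$ is bounded in $\mathcal X$. Both statements hold jointly in $(\kappa,y)$.*

**Proof** The functions $\partial_\xi^j\kappa(\cdot,y)$, $j\le k+1$, are bounded in the algebra $\mathcal X$ for small $y$. By Taylor's formula with integral remainder, $y\mapsto\partial^j_\xi\kappa(\cdot,y)$ is Lipschitz for $j\le k$, and has derivative $\partial_\xi^{j+1}\kappa(\cdot,y)$ for $j<k$. In the holomorphic case, Cauchy's inequalities show that the Taylor series of $\kappa$ in $\xi$ converges in $\mathcal X$ when $\xi$ is replaced by a small $y$. All bounds are linear in $\kappa$. $\square$

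Let $\chi$ be a smooth function with compact support in $\mathcal O$, such that $0\le\chi\le1$ and $\chi=1$ on $\mathcal C$. We denote by $V^\theta$ the value function of the normal form with data $\theta$.

**Proposition 4.1** *Assume (H1)–(H3), and let $\Theta=\Theta_k$ (resp. assume also (H4), and let $\Theta=\Theta_\omega$). For $\theta$ near $\theta^0$ there exist $\varphi,\psi\in\mathcal X$, vanishing for $\theta=\theta^0$, with $\varphi=0$ where $\chi=1$, such that*

$$u^\theta:=(u^0+\chi\psi)\circ\Phi^{-1}$$

*is an optimal feedback. The functions $\varphi$, $\psi$, $DV^\theta\circ\Phi$, $D^2V^\theta\circ\Phi$ in $\mathcal X$, and $V^\theta\circ\Phi$ in $\mathcal Z$, are $C^k$ (resp. analytic) in $\theta$.*

**Proof** We apply Theorem 3.1 with $N$ the normal cone to $K$, $F:=\mathcal H_u(t,x,u,p,Dp,\theta)$, and

$$h_i:=\mathcal H_{x_i}(t,x,u,p,Dp,\theta)+(Bu+\tilde b)\cdot\partial_ip+\tfrac12\tilde a:\partial_iDp.$$

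By Lemma 4.1, $(u^0,p^0)$ solves (3.5) and has the required regularity. Condition (3.6) holds because the support of $\chi$ is a compact subset of $\mathcal O$. Hypothesis (A1) holds because $\tilde a=0$ at $\theta^0$. By (H2) and (H3), $S=(1-\chi)MM^\top+\chi\Psi_{uu}$ is uniformly positive definite, which gives (A3).

We turn to (A2). Let $\vartheta$ be a component of $\theta$, or one of its first derivatives in $(x,u)$. Lemma 4.2 applies to

$$\kappa(t,x,\xi,\eta):=\vartheta\big(t,x+\xi,u^0(t,x)+\chi(t,x)\eta\big),$$

since the factor $\langle x\rangle$ in (4.2) is compensated by the decay of the derivatives of $\vartheta$. It also applies to $\gamma(t,x+\xi)-\gamma(t,x)$, to $D\gamma(t,x+\xi)$, and to $c_u(t,u^0+\chi\eta)-c_u(t,u^0)$, which has compact support in $(t,x)$.

Now $\hat F$ is a polynomial in these quantities and in $(p,p')$, with coefficients in $\mathcal X$. Likewise $\hat h$ is a polynomial in these quantities and in $(\psi,p,p',p'')$, with coefficients in $\mathcal Y$, since $u^0\in\mathcal Y$. This proves (A2).

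Let $(u^\theta,p)$ be the solution of (3.5) given by Theorem 3.1. For $\theta$ near $\theta^0$, $p$ is uniformly close to $p^0$ and $Dp$ is bounded. So $\mathcal H(t,x,\cdot,p,Dp,\theta)$ is strongly convex on $K$, and the inclusion in (3.5) says that $u^\theta$ is its unique minimizer. By Danskin's formula, $h=D[H(\cdot,p,Dp,\theta)]$. Consequently

$$v:=\mathcal G[H(\cdot,p,Dp,\theta)]$$

satisfies $Dv=p$. It is a classical solution of (4.1), with bounded first and second $x$-derivatives. The feedback $u^\theta$ is Lipschitz in $x$, so the closed loop equation has a strong solution. By Itô's formula, the cost of any control equals

$$v(t,x)+\mathbb E\int_t^T(\mathcal H-H)\,ds,\tag{4.3}$$

where $\mathcal H$ and $H$ are evaluated along the trajectory, with $(p,q)=(Dv,D^2v)$. Hence $v=V^\theta$, and $u^\theta$ is optimal.

Finally, (3.2) gives

$$V^\theta\circ\Phi=\mathcal G^0_\varphi\big[\mathcal H(t,x+\varphi,u^0+\chi\psi,p\circ\Phi,Dp\circ\Phi,\theta)\big].$$

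The bracket is $C^k$ (resp. analytic) in $\theta$ with values in $\mathcal Z$. We conclude with the last assertion of Lemma 3.1. $\square$

Let $j(\theta)$ be the quantity (a) or (b) of Theorem 4.1, computed with $V^\theta$. In case (b), choose $\chi$ equal to $1$ at the given point. Then $j(\theta)=(V^\theta\circ\Phi)(t,x)$. In case (a), a change of variable gives

$$j(\theta)=\int(V^\theta\circ\Phi)(0,x)\ \rho(x+\varphi(0,x))\,\det(I+D\varphi(0,x))\,dx.$$

In both cases, Proposition 4.1 shows that $j$ is $C^k$ near $\theta^0$ in $\Theta_k$. Under (H4) it is analytic in $\Theta_\omega$, provided that $\rho$ is Gaussian in case (a).

**Proof of Theorem 4.2** Under (H4), $\varepsilon\mapsto\theta(\varepsilon)$ is analytic with values in $\Theta_\omega$. So $J$ is analytic. At a point where $\chi=1$ we have $u^\varepsilon=u^0+\psi$, which completes the proof of (i). The feedback does not depend on the choice of $\chi$, since it is the unique minimizer of the Hamiltonian. If $\mathcal C=\emptyset$, we take $\chi=0$ and expand $\varphi$ in $\mathcal X$. This gives (ii).

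For small $\varepsilon$, the maps $\Phi^k(t,\cdot)$ are bi-Lipschitz, uniformly in $k$. So $u^0\circ(\Phi^k)^{-1}$ is Lipschitz in $x$ and takes its values in $K$. By (ii), its value at $(t,y)$ is $u':=u^\varepsilon(t,y')$, for some $y'$ with $|y'-y|\le(C|\varepsilon|)^{k+1}$.

Set $u:=u^\varepsilon(t,y)$, and write $\mathcal H(y,\cdot)$ for the Hamiltonian along $V$ at $(t,y)$. Its derivative in the control is Lipschitz in $y$, because $DV$ and $D^2V$ are. Since $u'$ minimizes $\mathcal H(y',\cdot)$,

$$\mathcal H(y,u')-\mathcal H(y,u)\le[\mathcal H(y,u')-\mathcal H(y,u)]-[\mathcal H(y',u')-\mathcal H(y',u)]\le C|y-y'|\,|u-u'|\le C|y-y'|^2.$$

Assertion (iii) now follows from (4.3). $\square$

**Proof of Theorem 4.1** Here $\theta(\varepsilon)$ may grow in $x$. Let $\zeta$ be a smooth function with compact support and values in $[0,1]$, equal to $1$ on the unit ball. For $R\ge1$ set

$$\theta_R(\varepsilon):=\theta^0+\zeta(x/R)\,(\theta(\varepsilon)-\theta^0).$$

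Fix an odd integer $k$. By (H1), there exists $\nu\geq1$ such that the $\varepsilon$-derivatives of $\theta_R$ of orders $1,\dots,k$ are $O(R^\nu)$ in $\Theta_k$, and the running costs are bounded by $C\langle x\rangle^\nu$.

For a given control, the trajectories with data $\theta(\varepsilon)$ and $\theta_R(\varepsilon)$ coincide until they leave the ball of radius $R$. The coefficients of both state equations have linear growth. Hence $\mathbb E\sup_s\langle X_s\rangle^l\le C_l\langle x\rangle^l$ for every $l$, uniformly in $R$, $\varepsilon$ and the control. The two value functions thus differ by at most $C_l\langle x\rangle^{\nu+l}R^{-l}$, and

$$|J(\varepsilon)-j(\theta_R(\varepsilon))|\le C_lR^{-l}\qquad\text{for every }l.\tag{4.4}$$

Given a small $\eta>0$, take $R:=\eta^{-1/(2\nu)}$. For $|\varepsilon|\le\eta$, we have $\|\theta_R(\varepsilon)-\theta^0\|\le C\eta^{1/2}$. So $\theta_R(\varepsilon)$ lies in a ball on which $j$ has $k$ bounded derivatives. The $k$-th derivative of $\varepsilon\mapsto j(\theta_R(\varepsilon))$ is then $O(R^{\nu k})=O(\eta^{-k/2})$. By Taylor's formula and (4.4), there is a polynomial $P_\eta$ of degree less than $k$ such that

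$$|J-P_\eta|\le C\eta^{k/2}\quad\text{on }[-\eta,\eta].\tag{4.5}$$

It remains to remove the dependence on $\eta$. Let $c_i(\eta)$ be the coefficients of $P_\eta$. Comparing (4.5) for $\eta$ and $\eta/2$, we get

$$|c_i(\eta)-c_i(\eta/2)|\le C\eta^{k/2-i}.$$

Let $\eta$ run over the negative powers of $2$, and recall that $k/2$ is not an integer. For $i<k/2$, $c_i(\eta)$ converges to a number $J_i$, with error $O(\eta^{k/2-i})$. For $i>k/2$, we have $c_i(\eta)=O(\eta^{k/2-i})$. Taking $\eta/2<|\varepsilon|\le\eta$ in (4.5), we obtain

$$J(\varepsilon)=\sum_{i<k/2}J_i\varepsilon^i+O(|\varepsilon|^{k/2}).$$

Such an expansion is unique, so the $J_i$ do not depend on $k$. As $k$ is arbitrarily large, the theorem is proved. $\square$

### 4.4 Linear dynamics and convex costs

In the convex case, (H2) and (H3) can be read on the data.

**Theorem 4.3** *Assume (H1), and that $\tilde b,\tilde\ell,\tilde g$ vanish for $\varepsilon=0$. Assume also that*

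(i) *$B(t)$ is injective for all $t$,*

(ii) *$f(t,\cdot)$ is convex, and $c_{uu}\ge\alpha I$, $D^2g\ge\alpha I$ for some $\alpha>0$.*

*Then (H2) and (H3) hold with $\mathcal C=\emptyset$, for every nonempty compact convex set $K$. Hence Theorem 4.1 applies and, under (H4), so do all parts of Theorem 4.2.*

**Proof** We use the original variables. Hypothesis (H2) holds since $\Psi_{uu}=c_{uu}$.

Take two initial states $x_1,x_2$ at time $t$ and two controls $u_1,u_2$. The difference $\xi$ of the trajectories solves $\dot\xi=A\xi+B(u_1-u_2)$. Integrating backwards, we get almost surely

$$|x_1-x_2|^2\le C\Big(|\xi(T)|^2+\int_t^T|u_1-u_2|^2\,ds\Big).$$

The control $\frac12(u_1+u_2)$ is admissible. By (ii), its cost from $\frac12(x_1+x_2)$ is at most the mean of the two costs minus $\frac{\alpha}{8C}|x_1-x_2|^2$. Therefore $D^2V^0\ge(\alpha/C)I$. As $M=B^\top D^2V^0$, hypothesis (H3) follows from (i). $\square$

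In particular, consider a linear-quadratic problem with positive definite costs, injective control matrix, nondegenerate additive noise and Gaussian initial state. For every compact convex control set, its optimal cost has a Taylor expansion at every order along any smooth curve of its matrices.

### 4.5 The role of the hypotheses

The following examples show that the noise, the rank condition and the restriction to $\mathcal O$ in case (b) cannot be dropped from Theorem 4.1.

**Example 4.1** (no noise) Take $K=[-1,0]$, $\dot x=u$, $x(0)=\frac1{12}$, and the cost

$$\int_0^1\Big(\tfrac12\big(u+(t-\tfrac12)^2\big)^2-\varepsilon u\Big)dt+\tfrac12x(1)^2.$$

The hypotheses of Theorem 4.3 hold, except that $\sigma=0$. For small $\varepsilon\ge0$, the optimal control is $\min(0,\lambda-(t-\frac12)^2)$, where $\lambda=\varepsilon-x(1)$ and $x(1)=\lambda-\frac43\lambda^{3/2}$. It is interior to $K$ at $t=0$. The derivative of the optimal cost in $\varepsilon$ is

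$$\tfrac1{12}-x(1)=\tfrac1{12}-\tfrac\varepsilon2+\tfrac23\big(\tfrac\varepsilon2\big)^{3/2}+O(\varepsilon^2).$$

So the cost contains a term in $\varepsilon^{5/2}$.

**Example 4.2** (no rank condition) Take $dX=u\,dt+dW$ in $\mathbb R^2$, the running cost $\frac12|u|^2-\varepsilon u_1$, no terminal cost, and $K=\{u\ ;\ |u_1|^{5/4}\le u_2\le1\}$. Then (H1) and (H2) hold, but $M=0$. For every $x$,

$$V(0,x,\varepsilon)=\tfrac T2\big(-\varepsilon^2+|\varepsilon|^{5/2}\big)+O(|\varepsilon|^3).$$

**Example 4.3** (a point outside $\mathcal O$) Take $dX=u\,dt+dW$ in $\mathbb R$, $K=[0,1]$, the running cost $\frac12u^2$ and the terminal cost $\frac12(x+\varepsilon)^2$. Theorem 4.3 applies, and $V(t,x,\varepsilon)=V^0(t,x+\varepsilon)$. We have

$$V^0_{xx}=-2V^0_t-2H(V^0_x),$$

where $H(p)=0$ for $p\ge0$ and $H(p)=-p^2/2$ for $-1\le p\le0$. The function $V^0_t$ solves a linear parabolic equation with locally Hölder drift, so it is $C^2$ in $x$. Let $\bar x$ be the zero of $V^0_x(0,\cdot)$. As $V^0_{xx}>0$, the two one-sided fourth derivatives of $V^0(0,\cdot)$ at $\bar x$ differ. Hence $V(0,\bar x,\cdot)$ has no two-sided expansion of order four.
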